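# Network Inference from One Noise Source: The Sample Limit in Dense Random Linear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a linear system on a directed Erdős–Rényi graph with $m$ nodes, fixed edge probability $p\in(0,1)$, Gaussian weights and fixed spectral radius $r\in(0,1)$, driven by Gaussian noise at a single node. Rahimzamani and Kannan showed that restricted directed information (RDI) identifies such a graph. We determine, up to a factor $e^{o(m)}$, the length of an exactly observed stationary trajectory needed to recover it. The answer is $e^{\Phi(p)m}$, where $\Phi(p)=2p\log(1/r)+p+(1-p)\log(1-p)$. At any smaller exponent, every estimator makes linearly many errors. Comparing the Gaussian plug-in estimate of RDI with a nonrandom threshold needs $e^{(\Phi(1)+o(1))m}$ samples, which is more than the $1/p$-th power of the optimum. The proof rests on an uncertainty principle for the eigenvectors of the random transition matrix.**

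## I. Introduction

Granger causality [1] and directed information graphs [2] infer a network from time series, and their guarantees assume fresh noise at every node. For systems with little or no noise, Rahimzamani and Kannan [3] proposed restricted directed information, which conditions on one past step:

$$\mathrm{RDI}(i\to j)=I\big(X_i(t-1);X_j(t)\,\big|\,\{X_k(t-1)\}_{k\ne i}\big).$$

A striking case is a linear system with Gaussian weights on a Hamiltonian graph, such as a dense Erdős–Rényi graph. Noise at just one node then makes RDI positive exactly on the edges [3, Theorems III.3, III.10 and III.12]. With unlimited data, no method can do better.

We ask how much of this survives with $T$ samples. Can one noise source reveal the graph in reasonable time, and is RDI still optimal? For a fixed edge probability $p\in(0,1)$ and a fixed spectral radius $r<1$, both answers are negative. They are governed by the function

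$$\Phi(\alpha)=\int_0^\alpha\log\frac1{r^2(1-t)}\,dt=2\alpha\log\frac1r+\alpha+(1-\alpha)\log(1-\alpha).\tag{1}$$

Our main result is that the optimal sample size is $e^{(\Phi(p)+o(1))m}$ (see Theorem III.1). The Gaussian RDI test with a nonrandom threshold needs $e^{(\Phi(1)+o(1))m}$ samples (see Theorem III.2). For $p=0.1$ and $r=0.9$, the two exponents are about $0.026$ and $1.21$. In the same model, $o(m/\log m)$ noise sources placed in advance cannot make the sample size polynomial (see Corollary VI.1.1).

The reason is as follows. The equations of the noiseless nodes can be solved exactly. The equation of the noisy node is seen through $m$ linear measurements, and measurement number $\alpha m$ has signal-to-noise ratio about $e^{-\Phi(\alpha)m}$ per sample. The first $pm$ or so determine a vector with $pm$ nonzero entries. RDI conditions on all other nodes, so it depends on the weakest measurements.

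There are two obstacles to a proof. First, the measurements must be in general position with respect to all sparse vectors, although the model has no rotational symmetry (see Theorem IV.2). Second, fixing the spectral radius gives the observer an exact nonlinear equation, which might reveal the missing edges (see Section VI).

With noise at every node, inference in random linear networks is studied in [4], [5]. The closest work on systems with few noise sources is that of Tsiamis and Pappas [6]. They construct chains for which estimating the transition matrix takes exponentially many samples. For robustly controllable systems with one source, their upper bound is $e^{O(m\log m)}$. Our bounds hold for typical systems, concern the graph itself, and have matching exponents.

The stationary covariance is a controllability Gramian, and exponential upper bounds on its least eigenvalue appear in [7], [8]. Luh and O'Rourke [9] prove that an i.i.d. matrix is controllable from one node with high probability. Ballarin, Grigoryeva and Ortega [10] observe numerically that new Krylov directions decay like products of eigenvalues, which is consistent with (1). Graph recovery needs more than this decay, namely a lower bound for all principal submatrices at once (see Theorem IV.5).

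Two ideas are borrowed. Estimating polynomials with zeros at eigenvalues by logarithmic potentials is standard for Krylov methods [11]. The count of $pm$ measurements is the information-dimension threshold of Wu and Verdú [12].

## II. Model, Definitions and Notations

Fix $p,r\in(0,1)$. The causality graph $G_C$ on $[m]$ contains each ordered pair $(i,j)$, loops included, independently with probability $p$. The entries $\hat A_{ji}$ are independent $\mathcal N(0,1)$ variables on the edges $(i,j)$ and zero elsewhere. As in [3], we rescale by the spectral radius $\rho$:

$$A=\frac{r}{\rho(\hat A)}\hat A,\qquad X(t)=AX(t-1)+e_1N(t).$$

On the event $\rho(\hat A)=0$, whose probability vanishes, put $A=0$. The noises $N(t)$ are i.i.d. $\mathcal N(0,1)$. The process is stationary, with covariance

$$\Sigma=\sum_{t\ge0}A^te_1e_1^\top(A^t)^\top.$$

An estimator sees $X(0),\dots,X(T)$ exactly.

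*The RDI test:* Let $\mathrm{RSS}_j(b)=\sum_{t=1}^T(X_j(t)-b\cdot X(t-1))^2$. The Gaussian plug-in estimate of RDI, which is half the one-lag Granger statistic [13], is

$$\widehat{\mathrm{RDI}}(i\to j)=\frac12\log\frac{\min_{b:\,b_i=0}\mathrm{RSS}_j(b)}{\min_b\mathrm{RSS}_j(b)},$$

with $0/0=1$. The RDI test with threshold $\tau$ returns the pairs $i\ne j$ whose estimate exceeds $\tau$. It *succeeds* if these are exactly the non-loop edges of $G_C$.

*Notation:* Let $a$ be the first row of $\hat A$, and let $Pa=\operatorname{supp}a$ be the parent set of node 1. Let $\hat A_0$ be $\hat A$ with its first row set to zero. Then

$$\chi_a(z):=\det(z-\hat A)=\chi_0(z)-a\cdot\psi(z),\qquad \psi(z):=\operatorname{adj}(z-\hat A)e_1,$$

and both $\chi_0$ and $\psi$ depend only on $\hat A_0$.

The product $x\cdot y$ is bilinear, $|x|$ is the Euclidean norm, and $|u|_\Sigma^2=u^\top\Sigma u$. We write $\mathbb R^S$ for the vectors supported on $S$. Throughout, $m$ is large, constants may depend on all fixed parameters, and "w.h.p." means with probability tending to one. Random $o(\cdot)$ terms are meant in probability.

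Section III states the main results. Section IV studies the random matrix and its covariance. Section V analyzes the estimators, and Section VI proves the lower bound.

## III. Sample Complexity

**Theorem III.1.** *Fix $\eta>0$.*

*(a) If $T\ge e^{(\Phi(p)+\eta)m}$, an estimator that knows neither $p$ nor $r$ returns $G_C$ w.h.p.*

*(b) There is $\gamma>0$ such that, if $T\le e^{(\Phi(p)-\eta)m}$, every estimator w.h.p. misclassifies at least $\gamma m$ of the pairs $(i,1)$.*

**Theorem III.2.** *Fix $\eta\in(0,1)$.*

*(a) W.h.p., every edge $(i,1)$ with $i\neq1$ has $\mathrm{RDI}(i\to1)\ge e^{-(\Phi(1)+\eta)m}$, and all but at most $\eta m$ of them have $\mathrm{RDI}(i\to1)\le e^{-(\Phi(1)-\eta)m}$.*

*(b) If $T\ge e^{(\Phi(1)+\eta)m}$, the RDI test with threshold $m^2/T$ succeeds w.h.p.*

*(c) If $T\le e^{(\Phi(1)-\eta)m}$, the RDI test with any nonrandom threshold $\tau_m$ succeeds with probability at most $1/2+o(1)$.*

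Since $\Phi$ is strictly convex and $\Phi(0)=0$, we have $\Phi(1)>\Phi(p)/p$. Both exponents stay positive as $r\uparrow1$. Part (c) concerns the Gaussian estimate; we do not analyze the nearest-neighbor estimate used in the simulations of [3].

## IV. Random Linear Systems

### A. Eigenvalues

Put $W=\hat A/\sqrt{pm}$ and write $A=sW$. The entries of $\sqrt m\,W$ are i.i.d., symmetric and subgaussian, with variance one. We use five known facts, in which $D>0$ is arbitrary.

- **(F1)** $\rho(W)\to1$ in probability ([14] and (F2)), so $s\to r$. Also $\|W\|\le C_0$ with probability at least $1-e^{-cm}$ [15, Theorem 4.4.5].
- **(F2)** With probability at least $1-m^{-D}$, the number of eigenvalues in every disc $\mathcal B$ is within $m^{2/3}$ of $\frac m\pi\operatorname{area}(\mathcal B\cap\{|z|\le1\})$ [16, Theorem 6].
- **(F3)** The probability that two eigenvalues lie within distance $t$ is $O(m^6t^{2/3}+e^{-cm})$ [9, Theorem 1.9].
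- **(F4)** There is $D'$ such that $\mathbb P(\|(z-W)^{-1}\|>m^{D'})\le m^{-D}$ for each $|z|\le C_0+1$ [17, Theorem 2.1].
- **(F5)** W.h.p., every unit eigenvector has norm at least $c>0$ on every set of at least $m/3$ coordinates [18, Theorem 1.5 and Remark 1.6].

Let $\mu_j$, $v_j$ and $\Pi_j$ be the eigenvalues, unit right eigenvectors and spectral projections of $W$.

**Definition IV.1.** *$W$ has* Property R *with constant $C$ if the estimate in (F2) holds, $\|W\|\le C$, the eigenvalues are pairwise at least $m^{-C}$ apart, and $\|\Pi_j\|\le m^C$ for all $j$.*

**Lemma IV.1.** *For every $D$ there is $C$ such that Property R holds with probability at least $1-m^{-D}$, and w.h.p. $|\Pi_je_1|\ge m^{-C}$ for all $j$.*

*Proof.* Facts (F1)–(F3) give the first three conditions, with gap $g=m^{-C}$. We bound $\Pi_j$ through the area of the pseudospectrum, as in [19]. By (F4), Fubini's theorem and Markov's inequality, for a suitable $D'$ the set

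$$\{|z|\le C_0+1:\ \|(z-W)^{-1}\|>m^{D'}\}$$

has area at most $g^2/m^2$, with probability at least $1-m^{-D-1}$.

On the disc $|z-\mu_j|\le g/2$, the function $(z-\mu_j)(z-W)^{-1}$ is analytic and equals $\Pi_j$ at the center. Its norm is at most $e^{m^2}$, by the bound $\|M^{-1}\|\le\|M\|^{m-1}/|\det M|$. The logarithm of its norm is subharmonic, so averaging over the disc gives $\log\|\Pi_j\|\le D'\log m+O(1)$. Enlarging $C$ gives Property R.

For the last claim, let $y=(y_1,y')$ be a unit left eigenvector for $\mu_j$. Then $|\Pi_je_1|\ge|y_1|$. Let $B$ be $W$ without its first row and column, and let $w$ be the first column without its first entry. The eigenvector equation gives

$$|y'\cdot w|\le2C|y_1|,\qquad |(B-\mu_j)^\top y'|\le C|y_1|.$$

W.h.p. $B$ has polynomially separated eigenvalues and polynomially bounded spectral projections. Expanding $y'$ in its left eigenvectors, all terms but at most one therefore have norm at most $m^{O(1)}|y_1|$. So either $|y_1|\ge m^{-O(1)}$, or a unit left eigenvector $x$ of $B$ satisfies $|x\cdot w|\le m^{O(1)}|y_1|$.

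By (F5), w.h.p. every such $x$ has at least $m/2$ coordinates of modulus at least $1/m$. The vector $w$ is independent of $B$, and its support meets these coordinates except with probability $(1-p)^{m/2}$. Using one Gaussian entry there gives $\mathbb P(|x\cdot w|\le m^{-4}\mid B)=O(m^{-5/2})$. A union bound over the $m-1$ eigenvectors finishes the proof. □

### B. Eigenvectors and sparse vectors

For $\beta\in(0,1]$ define

$$J_\beta=\{j:|\mu_j|\ge\sqrt{1-\beta}\},\qquad \omega_\beta(u)=\max_{j\in J_\beta}|u\cdot v_j|.$$

Under Property R, $|J_\beta|=\beta m+o(m)$.

**Theorem IV.2.** *Fix $0<\theta<\beta<1$. There is $C_*$ such that w.h.p. every unit vector $u$ with at most $\theta m$ nonzero coordinates satisfies $\omega_\beta(u)\ge m^{-C_*}$.*

A dimension count shows that this fails for $\theta>\beta$. Whereas (F5) concerns single eigenvectors, the theorem covers all combinations of the roughly $(1-\beta)m$ left eigenvectors outside $J_\beta$. We need two lemmas.

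**Lemma IV.3.** *Let $w_1,\dots,w_\ell$ be distinct rows of $W$. Let $M_1,\dots,M_\ell$ be fixed complex $n\times m$ matrices, each with at least $\delta m$ singular values that are at least $\sigma>0$. For every $x$,*

$$\mathbb P\Big(\Big|\sum_iM_iw_i-x\Big|\le\sigma m^{-3}\Big)\le e^{-p\delta\ell m/8}+m^{-p\delta m/2}.$$

*Proof.* Put $d=\lceil\delta m\rceil$. For each $i$ there is a $d\times m$ matrix $O$ with orthonormal rows such that $|M_iv|\ge\sigma|Ov|$ for all $v$. Choose a set $K_i$ of $d$ columns maximizing $|\det O_{K_i}|$, as in [20]. By Cramer's rule, the entries of $O_{K_i}^{-1}O$ have modulus at most one, so $\|O_{K_i}^{-1}\|\le m$. Hence $|M_iv|\ge\sigma|v|/m$ on $\mathbb R^{K_i}$.

By Chernoff's bound and independence, except with probability $e^{-p\delta\ell m/8}$ some $w_i$ has at least $p\delta m/2$ nonzero entries in $K_i$. Condition on all supports and all other entries. The event then confines these Gaussian entries to a set of diameter at most $2m^{-2}$. Each falls in an interval of that length with probability at most $1/m$. □

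Fix $0<R_1<R_2<1$ and constants $C,D$. Let $\mathcal F$ be the class of analytic functions $f(z)=c_1/z+c_2/z^2+\cdots$ on $|z|>R_1$ with $|f|\le m^{C+2}$ and $|c_1|\ge m^{-D}$.

**Lemma IV.4.** *(a) For each $\delta>0$ there is $C_1$ such that, if $W$ has Property R with constant $C$ and $f\in\mathcal F$, then $|f(\mu_j)|\ge m^{-C_1}$ for all but at most $\delta m$ of the eigenvalues with $|\mu_j|\ge R_2$.*

*(b) For each $C_2$, the class $\mathcal F$ contains an $m^{-C_2}$-net of size $e^{O(\log^2m)}$ for the supremum norm on $|z|\ge R_2$.*

*Proof.* (a) The function $g(\zeta)=f(R_1/\zeta)/\zeta$ is analytic and bounded by $m^{C+2}$ on the unit disc, and $|g(0)|\ge m^{-D}$. Fix $R\in(R_1/R_2,1)$. By Jensen's formula, $g$ has $k=O(\log m)$ zeros in $|\zeta|\le R$. Let $P$ be the monic polynomial with these zeros.

By the maximum principle, $g/P$ is bounded by $m^{O(1)}$. It has no zeros in $|\zeta|\le R$, and its modulus at $0$ is at least $m^{-D}$. Harnack's inequality gives $|g/P|\ge m^{-O(1)}$ on $|\zeta|\le R_1/R_2$.

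By Cartan's lemma [21, Ch. I], $|P|\ge(\epsilon/e)^k$ outside at most $k$ discs whose radii sum to at most $2\epsilon$. The points $R_1/\mu_j$ have modulus at least $R_1/C$, and $\zeta\mapsto R_1/\zeta$ is Lipschitz there. By Property R, at most $O(\epsilon^2m)+km^{2/3}$ of these points lie in the discs. Take $\epsilon$ to be a small constant.

(b) Truncate the series after $O(\log m)$ terms and round each coefficient to one of $m^{O(1)}$ values. Pick one member of $\mathcal F$ for each outcome that occurs. □

*Proof of Theorem IV.2.* Put $\delta=(\beta-\theta)/4$ and $\omega=\omega_\beta$. We first prove the following.

*Claim.* Fix $\ell$ and $D$. Let $\mathcal S$ be a nonrandom family of at most $e^{p\delta\ell m/16}$ sets, each of size at most $\theta m$. W.h.p., $\omega(u)\ge m^{-O(1)}$ for every unit vector $u$ that is supported on a member of $\mathcal S$ and has $\ell$ coordinates of modulus at least $2m^{-D}$.

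For a set $I$ of $\ell$ indices, let $W^I$ be $W$ with the rows in $I$ independently resampled. By Lemma IV.1, w.h.p. $W$ and all the $W^I$ have Property R with a common constant $C$. Write $W=W^I+\sum_{i\in I}e_ib_i^\top$. Choose $\sqrt{1-\beta}<R_1<R_2=\sqrt{1-\beta+\delta}$.

Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $W^I$ of modulus at least $R_2$, so that $n\ge(\beta-\delta)m-m^{2/3}$. Let the columns of $V$ be their unit right eigenvectors. Applying the spectral projections of $W^I$ to $Vx$ shows that $|Vx|\ge m^{-C-1}|x|$. Write $\Delta_f=\operatorname{diag}(f(\nu_1),\dots,f(\nu_n))$.

For $S\in\mathcal S$, let $Q_S$ be the orthogonal projection onto $(V^\top\mathbb C^S)^\perp$. Let $f\in\mathcal F$. Consider the vectors in the range of $Q_S$ that vanish on the exceptional coordinates of Lemma IV.4(a). They form a space of dimension at least $n-\theta m-\delta m\ge\delta m$. On this space, the adjoint of $Q_S\Delta_fV^\top$ is bounded below by $\sigma=m^{-C_1-C-1}$.

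The original rows in $I$ are independent of $W^I$, so Lemma IV.3 applies conditionally on $W^I$. Take a union bound over $I$, over $S$, and over $\ell$-tuples from a $\sigma m^{-5}$-net of $\mathcal F$. Since $|V^\top b_i|\le2C\sqrt m$, the estimate extends from the net to the whole class. Thus w.h.p.

$$\Big|\sum_{i\in I}Q_S\Delta_{f_i}V^\top b_i\Big|\ge\tfrac12\sigma m^{-3}\quad\text{for all }I,\ S\in\mathcal S,\ f_i\in\mathcal F.\tag{2}$$

Now let $u$ be as in the claim, supported on $S$, and let $I$ be a set of $\ell$ of its large coordinates. Define

$$\tilde u=\sum_{l\notin J_\beta}\Pi_l^\top u,\qquad y(z)=\sum_{l\notin J_\beta}\frac{\Pi_l^\top u}{z-\mu_l}.$$

Then $(z-W)^\top y(z)=\tilde u$ and $|u-\tilde u|\le m^{C+1}\omega(u)$. We may assume that $m^{C+1}\omega(u)\le m^{-D}$. Then $y_i\in\mathcal F$ for $i\in I$, since its first coefficient is $\tilde u_i$.

If $W^Iv=\nu v$ and $|\nu|\ge R_2$, then

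$$\tilde u\cdot v=y(\nu)\cdot(\nu-W)v=-\sum_{i\in I}y_i(\nu)\,(b_i\cdot v).$$

Hence $\sum_{i\in I}\Delta_{y_i}V^\top b_i=-V^\top\tilde u$. Apply $Q_S$, which annihilates $V^\top u$. Then (2) gives $m^{C+2}\omega(u)\ge\frac12\sigma m^{-3}$, and the claim follows.

Put $\ell_0=\lceil16/(p\delta)\rceil$. First apply the claim with $\ell=D=1$ to the polynomially many sets of size less than $\ell_0$. This gives $\omega\ge m^{-C_3}$ on unit vectors with such supports. As $\omega$ is a 1-Lipschitz seminorm, $\omega\ge\frac12m^{-C_3}$ on all unit vectors with fewer than $\ell_0$ coordinates of modulus at least $2m^{-C_3-1}$.

For the remaining vectors, apply the claim with $\ell=\ell_0$ and $D=C_3+1$ to all sets of size at most $\theta m$. This is allowed because $2^m\le e^{p\delta\ell_0m/16}$. □

### C. The stationary covariance

**Theorem IV.5.** *Fix $\alpha\in(0,1]$. Uniformly over all sets $S$ of size $\lfloor\alpha m\rfloor$,*

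$$\lambda_{\min}(\Sigma_{SS})=e^{-(\Phi(\alpha)+o(1))m}.$$

We derive this from Theorem IV.2 and the next lemma.

**Lemma IV.6.** *Fix $0<\beta<\alpha<1$ and $\eta>0$. There is $c>0$ such that w.h.p. the following hold for all unit $u\in\mathbb R^m$.*

*(a) If $u\cdot A^te_1=0$ for all $0\le t<\alpha m$, then $|u|_\Sigma^2\le e^{-(\Phi(\alpha)-\eta)m}$.*

*(b) If $|u|_\Sigma^2\le e^{-\Phi(\alpha)m}$, then $\omega_\beta(u)\le e^{-cm}$.*

*(c) $|u|_\Sigma^2\ge e^{-(\Phi(1)+\eta)m}$.*

*Proof.* Assume the conclusions of Lemma IV.1. For any $\alpha\in(0,1]$ put

$$P_\alpha(z)=\prod_{j\in J_\alpha}(z-\mu_j),\qquad U_\alpha(x)=\int_{1-\alpha}^1\log\max(x,\sqrt t)\,dt.$$

The function $U_\alpha$ is constant on $[0,\sqrt{1-\alpha}]$ and strictly increasing afterwards. Also $U_\alpha(1/r)-U_\alpha(0)=\Phi(\alpha)/2$. Uniformly for bounded $z$,

$$\sum_{j\in J_\alpha}\log\max(|z-\mu_j|,m^{-C})=mU_\alpha(|z|)+o(m).\tag{3}$$

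Indeed, replacing $m^{-C}$ by a constant $\epsilon$ changes the sum by at most

$$\int_{m^{-C}}^\epsilon(mt^2+m^{2/3})\frac{dt}t\le m\epsilon^2+o(m).$$

The new summands are bounded and equicontinuous, and by Property R the eigenvalue distribution converges weakly to the uniform law on the unit disc. The average of $\log|z-\zeta|$ over $|\zeta|=\sqrt t$ is $\log\max(|z|,\sqrt t)$. Letting $\epsilon\to0$ gives (3).

By Parseval's identity,

$$|u|_\Sigma^2=\sum_{t\ge0}s^{2t}(u\cdot W^te_1)^2=s^{-2}\operatorname*{avg}_{|z|=1/s}|u\cdot(z-W)^{-1}e_1|^2.\tag{4}$$

This circle is at distance at least $\rho(W)(1/r-1)$ from the spectrum.

(a) Take $\alpha'<\alpha$ and $P=P_{\alpha'}$. The matrix $(z-W)^{-1}(P(z)-P(W))$ is a polynomial in $W$ of degree less than $\alpha m$. Hence

$$P(z)\,u\cdot(z-W)^{-1}e_1=\sum_{l\notin J_{\alpha'}}\frac{P(\mu_l)}{z-\mu_l}\,u\cdot\Pi_le_1.$$

On $|z|=1/s$, (3) bounds the right side by $e^{mU_{\alpha'}(0)+o(m)}$ and gives $|P(z)|=e^{mU_{\alpha'}(1/r)+o(m)}$. By (4), $|u|_\Sigma^2\le e^{-\Phi(\alpha')m+o(m)}$. Take $\alpha'$ close to $\alpha$.

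(b), (c) Let $\alpha\in(0,1]$, $j\in J_\alpha$ and $Q(z)=P_\alpha(z)/(z-\mu_j)$. By (4) and the Cauchy–Schwarz inequality,

$$|u\cdot Q(W)e_1|\le|u|_\Sigma\max_{|z|=1/s}|Q(z)|.$$

We also have $Q(W)=Q(\mu_j)\Pi_j+\sum_{l\notin J_\alpha}Q(\mu_l)\Pi_l$ and $|u\cdot\Pi_je_1|\ge m^{-C}|u\cdot v_j|$. Estimating the values of $Q$ by (3) gives

$$|u\cdot v_j|\le e^{-m(U_\alpha(|\mu_j|)-U_\alpha(0))+o(m)}\Big(e^{\Phi(\alpha)m/2}|u|_\Sigma+\mathbf 1_{\alpha<1}\Big).$$

For $j\in J_\beta$, the difference $U_\alpha(|\mu_j|)-U_\alpha(0)$ is at least a positive constant, which proves (b). For (c), take $\alpha=1$ and use $1\le\sum_j|\Pi_j^\top u|\le m^{C+1}\omega_1(u)$. □

*Proof of Theorem IV.5.* For $\alpha'<\alpha$, the space $\mathbb R^S$ contains a unit vector orthogonal to $A^te_1$ for all $t<\alpha'm$. So Lemma IV.6(a) gives the upper bound.

For $\alpha=1$, the lower bound is Lemma IV.6(c). Otherwise take $\alpha<\beta<\alpha''<1$. By Theorem IV.2, every unit $u\in\mathbb R^S$ has $\omega_\beta(u)\ge m^{-C_*}$. Lemma IV.6(b) then gives $|u|_\Sigma^2>e^{-\Phi(\alpha'')m}$. Let $\alpha''\downarrow\alpha$. □

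## V. Estimators

### A. Least squares

Condition on a matrix $A$ with $\rho(A)=r$ and $\Sigma$ positive definite. Put $Z(t)=\Sigma^{-1/2}X(t)$ and

$$F=\Sigma^{-1/2}A\Sigma^{1/2},\qquad\Gamma=\frac1T\sum_{t=1}^TZ(t-1)Z(t-1)^\top,\qquad\xi=\frac1{\sqrt T}\sum_{t=1}^TZ(t-1)N(t).$$

**Lemma V.1.** *(a) $\|F^n\|\le\min\{1,(\frac4{1-r})^m(\frac{1+r}2)^n\}$. This also holds with several noise sources.*

*(b) If $T\ge e^{cm}$ for a fixed $c>0$, then $\|\Gamma-I\|\le m^{-2}$ and $|\xi|^2\le m^{3/2}$ w.h.p., uniformly in $A$.*

*Proof.* The inequality $A\Sigma A^\top\preceq\Sigma$ gives $\|F\|\le1$. On $|z|=(1+r)/2$,

$$\|(z-F)^{-1}\|\le2^{m-1}/|\det(z-F)|\le(4/(1-r))^m.$$

Cauchy's formula gives (a), and therefore $\sum_n\|F^n\|^2=O(m)$. The lag-$n$ covariance of $Z$ is $F^n$, so by Isserlis' formula each entry of $\Gamma$ has variance $O(m/T)$. Since $\mathbb E\Gamma=I$ and $\mathbb E|\xi|^2=m$, Markov's inequality gives (b). □

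On this event, $X(0),\dots,X(T-1)$ span $\mathbb R^m$. Rows $2,\dots,m$ of $A$ are then found exactly from $X_j(t)=(AX(t-1))_j$.

Let $b^*$ be the first row of $A$, and let $\hat b$ minimize $\mathrm{RSS}_1$. Then

$$\sqrt T\,\Sigma^{1/2}(\hat b-b^*)=\Gamma^{-1}\xi,\qquad \mathrm{RSS}_1(b)-\mathrm{RSS}_1(\hat b)=T\,|\Gamma^{1/2}\Sigma^{1/2}(b-\hat b)|^2.\tag{5}$$

### B. The sparsest fit

*Proof of Theorem III.1(a).* Let $\tilde b$ be a sparsest vector with $\mathrm{RSS}_1(\tilde b)\le\mathrm{RSS}_1(\hat b)+m^2$, and estimate $Pa$ by its support. By (5), w.h.p. $b^*$ meets this constraint. Hence

$$|\operatorname{supp}\tilde b|\le|Pa|,\qquad T|\tilde b-b^*|_\Sigma^2\le8m^2.\tag{6}$$

The norm $|\cdot|_\Sigma$ depends on $a$, so we replace it by one that does not. Put $\kappa=\rho(\hat A)/r$ and $\kappa_0=\sqrt{pm}/r$, and define

$$|u|_0^2=\kappa_0^{2-2m}\operatorname*{avg}_{|z|=\kappa_0}|u\cdot\psi(z)|^2.$$

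This depends only on $\hat A_0$. By (4), $|u|_\Sigma^2=\kappa^2\operatorname{avg}_{|z|=\kappa}|u\cdot\psi(z)/\chi_a(z)|^2$. By (3), $|\chi_a(z)|=\kappa^me^{o(m)}$ on that circle. Since $\kappa/\kappa_0\to1$ and $\deg\psi<m$, Parseval's identity gives $|u|_0=e^{o(m)}|u|_\Sigma$ uniformly in $u$.

Choose $\alpha\in(p,1)$ with $\Phi(\alpha)<\Phi(p)+\eta/4$. By Theorem IV.5, w.h.p.

$$|u|_0^2\ge e^{-(\Phi(p)+\eta/3)m}|u|^2\quad\text{whenever }|\operatorname{supp}u|\le\alpha m.\tag{7}$$

Recall that $a=\kappa b^*$. By (6), outside an event of vanishing probability, an error implies that some set $S\ne Pa$ with $|S|\le|Pa|$ satisfies

$$\min_{x\in\mathbb R^S}|a-x|_0^2\le e^{-(\Phi(p)+2\eta/3)m}.\tag{8}$$

Condition on $\hat A_0$ satisfying (7) and on $Pa$, where $|Pa|\le(p+\alpha)m/2$. The nonzero entries of $a$ remain independent standard Gaussians. Put $k=\lceil6/\eta\rceil$. For a given $S$, choose $K\subset Pa\setminus S$ of size $\min(k,|Pa\setminus S|)\ge1$, and fix $a$ outside $K$.

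By (7) on $\mathbb R^{S\cup K}$, any two values of $a_K$ that satisfy (8) are within $2e^{-\eta m/6}$ of each other. So (8) has probability at most $e^{-\eta m|K|/6}$. The sets with $|Pa\setminus S|\ge k$ contribute at most $2^me^{-m}$ in total. There are at most $(m+1)^{2k}$ other sets, each contributing at most $e^{-\eta m/6}$. Both totals vanish. □

### C. Restricted directed information

*Proof of Theorem III.2.* Let $\sigma_i^2=\min\{|u|_\Sigma^2:u_i=1\}=1/(\Sigma^{-1})_{ii}$. This is the variance of $X_i(t)$ given the other coordinates of $X(t)$. As in [3, Lemma III.4],

$$\mathrm{RDI}(i\to1)=\tfrac12\log(1+A_{1i}^2\sigma_i^2).$$

(a) W.h.p. all nonzero $|A_{1i}|$ lie in $[m^{-2},1]$. The lower bound follows from $\sigma_i^2\ge\lambda_{\min}(\Sigma)=e^{-(\Phi(1)+o(1))m}$.

Let $u$ be a unit eigenvector for $\lambda_{\min}(\Sigma)$, and take $\theta=1-\eta<\beta<1$. Lemma IV.6(b) gives $\omega_\beta(u)\le e^{-cm}$. More than $\theta m$ coordinates of $u$ must have modulus at least $m^{-C_*-1}$, since otherwise deleting the smaller ones would contradict Theorem IV.2. For each such coordinate, $\sigma_i^2\le m^{2C_*+2}\lambda_{\min}(\Sigma)$.

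(b) For $j\ne1$, the estimate is w.h.p. infinite on edges and zero on non-edges. For $j=1$, let $q_i=\sigma_i\Sigma^{-1/2}e_i$, a unit vector. Minimizing (5) over $b_i=0$ gives

$$\widehat{\mathrm{RDI}}(i\to1)=\frac12\log\Big(1+\frac{t_i^2}{\mathrm{RSS}_1(\hat b)}\Big),\qquad t_i=\frac{\sqrt T A_{1i}\sigma_i+q_i\cdot\Gamma^{-1}\xi}{\sqrt{q_i\cdot\Gamma^{-1}q_i}}.$$

Here $\mathrm{RSS}_1(\hat b)=\sum_tN(t)^2-\xi\cdot\Gamma^{-1}\xi=(1+o(1))T$. By Lemma V.1 and part (a) with $\eta/2$, w.h.p. all non-parents have $t_i^2\le2m^{3/2}$ and all parents have $t_i^2\ge m^3$. The threshold $m^2/T$ separates them.

(c) If $T\le e^{\Phi(p)m/2}$, apply Theorem III.1(b), which is proved independently in Section VI. Otherwise condition on $A$. By part (a) with a sufficiently small parameter, w.h.p. there are a parent $i\ne1$ with $\sqrt TA_{1i}\sigma_i\to0$ and a non-parent $i'\ne1$.

For $k\in\{i,i'\}$ we have $t_k=q_k\cdot\xi+o(1)$. The sum $q_k\cdot\xi$ is a martingale whose conditional variances add to $q_k\cdot\Gamma q_k\to1$. The fourth moments of its increments add to $9/T$. By the martingale central limit theorem, $2T\,\widehat{\mathrm{RDI}}(k\to1)$ converges in law to $\chi_1^2$ for both values of $k$.

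The limit law is continuous, so the probabilities of returning $(i,1)$ and $(i',1)$ differ by $o(1)$, uniformly in the threshold. Success requires returning the first pair and not the second. This has probability at most $1/2+o(1)$. □

## VI. The Lower Bound

In this section, independent $\mathcal N(0,1)$ noises may enter at any nonrandom set of nodes containing node 1, and $\Sigma$ is the resulting covariance. It dominates the one-source covariance, so it is positive definite w.h.p.

**Theorem VI.1.** *Fix $0<\alpha<p$. Let $L$ be a real matrix with at most $\alpha m$ rows that depends only on $\hat A_0$. Suppose that w.h.p.*

$$(T+m^2)\,|u|_\Sigma^2\le m^{-2}|u|^2\quad\text{for all }u\in\ker L.\tag{9}$$

*Then there is $\gamma=\gamma(p,\alpha)>0$ such that every estimator $\hat S$ satisfies $|\hat S\triangle Pa|\ge\gamma m$ w.h.p.*

We will show that the data reveal essentially nothing about $a$ beyond $La$ and $\rho(\hat A)$. Lemma VI.2 handles linear information, and Lemma VI.3 lets us treat the spectral radius as linear information too.

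### A. Linear measurements

**Lemma VI.2.** *For each $\delta>0$ there is $\gamma_0>0$ with the following property. Let $b$ have at most $m$ independent coordinates, distributed as the entries of $\hat A$. Let $M$ be a fixed real matrix with at most $k$ rows. If $|S|\ge k+2\delta m$, then almost surely*

$$\mathbb P(\operatorname{supp}b=S,\ |b|^2\le m\mid Mb)\le e^{-\gamma_0m}.$$

*Proof.* Call $S'\subset S$ *spanning* if $M\mathbb R^{S'}=M\mathbb R^S$. Given that $\operatorname{supp}b$ is a spanning set $S'$, the vector $Mb$ has a Gaussian density $c_{S'}e^{-E_{S'}(y)/2}$ on $M\mathbb R^S$, where

$$E_{S'}(y)=\min\{|x|^2:x\in\mathbb R^{S'},\ Mx=y\}.$$

Removing coordinates decreases the covariance, so $c_{S'}\ge c_S$.

Fix $y$ with $E_S(y)\le m$. Suppose that $S'$ is spanning, $|S'|\ge k+\delta m$ and $E_{S'}(y)\le2m$, with minimizer $x$. Let $Q$ be the orthogonal projection onto $\mathbb R^{S'}\cap\ker M$, so that $Qx=0$. Since $\operatorname{tr}Q\ge\delta m$, at least $\delta m/2$ indices have $Q_{ii}\ge\delta/2$. At least $\delta m/4$ of these also have $x_i^2\le8/\delta$.

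For such an index, $S'\setminus\{i\}$ is spanning. The vector $x-(x_i/Q_{ii})Qe_i$ shows that

$$E_{S'\setminus\{i\}}(y)\le E_{S'}(y)+16/\delta^2.$$

For small $\gamma_0$, we can repeat this step $j=\lceil\gamma_0m\rceil$ times, starting from $S$. We obtain at least $(\delta m/4)^j/j!$ distinct spanning sets. Weighted by their prior probabilities, their total density at $y$ exceeds that of $S$ by a factor of at least

$$\Big(\frac{\delta m}{4j}\cdot\frac{1-p}p\cdot e^{-8/\delta^2}\Big)^j.$$

This is at least $e^j$ when $\gamma_0$ is small enough. The event in the lemma implies $E_S(Mb)\le m$, so the bound follows. □

### B. The spectral radius

Let $H\subset[m]$ have size $d\in\{1,2\}$, and put $\mathbb F_1=\mathbb R$ and $\mathbb F_2=\mathbb C$. Let $\Omega_H$ be the open set of $\lambda\in\mathbb F_d$ for which $x\mapsto x\cdot\psi(\lambda)$ is a bijection from $\mathbb R^H$ to $\mathbb F_d$.

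**Lemma VI.3.** *W.h.p., every eigenvalue of $\hat A$ lies in $\Omega_H$ for some $H\subset Pa$.*

*Proof.* We adapt the Hamiltonian cycle argument of [3, Theorem III.10]. W.h.p. the graph on $\{2,\dots,m\}$ has a Hamiltonian cycle [22]. Take $\lfloor(m-1)/3\rfloor$ disjoint consecutive triples $h\to i\to j$ on it. For each triple, the edges $h\to1$, $i\to1$ and $1\to j$ are all present with probability $p^3$, independently. So w.h.p. $G_C$ has a Hamiltonian cycle through $h\to i\to1$ with $h,i\in Pa$.

Consider the product, over pairs of eigenvalues of $\hat A$,

$$\prod_{k\ne l}\big(\psi_h(\lambda_k)\psi_i(\lambda_l)-\psi_i(\lambda_k)\psi_h(\lambda_l)\big).$$

It is symmetric in the eigenvalues, and hence a polynomial in the edge weights. The permutation matrix of the cycle has distinct eigenvalues, $\psi_h(z)=z$ and $\psi_i(z)=1$. The polynomial is therefore not identically zero, and so it is almost surely nonzero.

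For a nonreal eigenvalue $\lambda$, the factor pairing $\lambda$ with $\bar\lambda$ shows that $\lambda\in\Omega_{\{h,i\}}$. For a real eigenvalue, $\psi_h(\lambda)$ or $\psi_i(\lambda)$ is nonzero. □

*Proof of Theorem VI.1.* Put $\delta=(p-\alpha)/4$. Call the system *good* if (9) and the conclusion of Lemma VI.3 hold, $\Sigma$ is positive definite, and

$$\rho(\hat A)\ge1,\qquad|a|^2\le m,\qquad|Pa|\ge(\alpha+3\delta)m.$$

The system is good w.h.p. Condition on $\hat A_0$; all bounds below are uniform in it. Put $Y=(La,\rho(\hat A))$.

*Reduction to $Y$.* Two good systems with the same $Y$ have transition matrices that differ by $e_1u^\top$, where $u\in\ker L$ and $|u|^2\le4m$. Start both from zero at time $-m^2$. By the chain rule and (9), the Kullback–Leibler divergence between their trajectories is at most

$$\tfrac12(T+m^2)|u|_\Sigma^2\le2/m.$$

With this start, $X(0)$ has covariance $\Sigma^{1/2}(I-F^{m^2}(F^{m^2})^\top)\Sigma^{1/2}$. By Lemma V.1(a), its law is within $o(1)$ of the stationary law in total variation. By Pinsker's inequality, the two stationary data laws are within $o(1)$ of each other.

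Let $\mathbb P_Y$ be a version of the law of the data given $Y$ and goodness. It is within $o(1)$ of the data law of each good system with that $Y$. Define

$$\mathcal L(Y)=\{S:\ \mathbb P_Y(|\hat S\triangle S|<\gamma m)\ge1/m\}.$$

For $\gamma<1/2$ we have $|\mathcal L(Y)|\le me^{h(\gamma)m}$, where $h$ is the binary entropy in nats. It now suffices to show that

$$\mathbb P(\text{good},\ Pa\in\mathcal L(Y))\to0.\tag{10}$$

*Reduction to linear measurements.* Fix $H$ of size $d\in\{1,2\}$, and let $b$ be the part of $a$ outside $H$. Given $H\subset Pa$, the vector $a_H$ has the standard Gaussian density $\varphi$ and is independent of $b$.

For each $\lambda\in\Omega_H$, exactly one value $a_H=x(\lambda,b)$ solves $\chi_a(\lambda)=0$. Differentiating this equation shows that $\lambda\mapsto x(\lambda,b)$ has absolute Jacobian $|\chi_a'(\lambda)|^d/d_H(\lambda)$. Here $d_H(\lambda)$ is the absolute determinant of the bijection defining $\Omega_H$. Let $w(\lambda,b)$ be this Jacobian times $\varphi(x(\lambda,b))$.

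The area formula gives the following Kac–Rice identity for measurable $f\ge0$:

$$\mathbb E\Big[\sum_{\lambda\in\Omega_H:\,\chi_a(\lambda)=0}f(a,\lambda)\,\Big|\,H\subset Pa\Big]=\int_{\Omega_H}\mathbb E\big[w(\lambda,b)\,f(x(\lambda,b)+b,\lambda)\big]\,d\lambda.\tag{11}$$

Taking $f=1$ shows that $\int_{\Omega_H}\mathbb Ew\,d\lambda\le m$.

For fixed $\lambda$, the quantities $x$, $w$ and $L(x+b)$ depend on $b$ only through

$$M_\lambda b=\big(Lb,\ b\cdot\psi(\lambda),\ b\cdot\psi'(\lambda)\big).$$

These are at most $\alpha m+4$ real linear forms. Now let $f$ indicate that

$$|b|^2\le m,\qquad|\operatorname{supp}b|\ge(\alpha+3\delta)m-2,\qquad H\cup\operatorname{supp}b\in\mathcal L(La,|\lambda|).$$

On the right side of (11), conditioning on $M_\lambda b$ fixes both $w$ and the list $\mathcal L$. Applying Lemma VI.2 to each member of the list bounds (11) by $m^2e^{(h(\gamma)-\gamma_0)m}$.

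On the event in (10), an eigenvalue of largest modulus contributes 1 to the sum in (11) for some $H\subset Pa$. There are at most $m^2$ sets $H$. The probability in (10) is therefore at most $m^4e^{(h(\gamma)-\gamma_0)m}$. Choose $\gamma$ with $h(\gamma)<\gamma_0$. □

### C. One source and several sources

*Proof of Theorem III.1(b).* We may assume $\eta<\Phi(p)$. Choose $\alpha'<\alpha<p$ with $\Phi(\alpha')>\Phi(p)-\eta/2$. Let the rows of $L$ be the vectors $\hat A_0^te_1$ for $0\le t<\alpha'm$.

Since $\hat Ax=\hat A_0x+(a\cdot x)e_1$, induction shows that these vectors have the same span as the corresponding vectors $A^te_1$. Lemma IV.6(a), with $\alpha'$ and $\eta/4$, gives (9). Theorem VI.1 completes the proof. □

**Corollary VI.1.1.** *Fix $\eta>0$, and let noise enter at a nonrandom set of $n=o(m/\log m)$ nodes, including node 1. There is $\gamma>0$ such that, if*

$$T\le\exp\big((2p\log(1/r)-\eta)\,m/n\big),$$

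*every estimator w.h.p. makes at least $\gamma m$ errors. In particular, polynomially many samples do not suffice.*

*Proof.* We may assume $\eta<2p\log(1/r)$. Choose $\alpha<p$ with $2(p-\alpha)\log(1/r)<\eta/2$, and put $\ell=\lfloor\alpha m/n\rfloor$. Let the rows of $L$ be $\hat A_0^te_i$, for $0\le t<\ell$ and all noisy nodes $i$.

As above, every $u\in\ker L$ is orthogonal to the corresponding vectors $A^te_i$. Property R gives $\|A^t\|\le m^{C+1}r^t$, so

$$|u|_\Sigma^2\le|u|^2\sum_{t\ge\ell}\|A^t\|^2\le m^{O(1)}r^{2\ell}|u|^2.$$

Since $m/(n\log m)\to\infty$, condition (9) holds. □

For $n\ge2$ we do not prove a matching upper bound, and the exact exponent remains open.

## References

[1] C. W. J. Granger, "Investigating causal relations by econometric models and cross-spectral methods," *Econometrica*, vol. 37, 1969.

[2] C. J. Quinn, N. Kiyavash, and T. P. Coleman, "Directed information graphs," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

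[3] A. Rahimzamani and S. Kannan, "Network inference using directed information: The deterministic limit," in *Proc. Allerton Conf.*, 2016.

[4] J. Sun, D. Taylor, and E. M. Bollt, "Causal network inference by optimal causation entropy," *SIAM J. Appl. Dyn. Syst.*, vol. 14, 2015.

[5] X. Kang and B. Hajek, "Lower bounds on information requirements for causal network inference," arXiv:2102.00055, 2021.

[6] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," in *Proc. IEEE CDC*, 2021; arXiv:2104.01120.

[7] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[8] A. Olshevsky, "Eigenvalue clustering, control energy, and logarithmic capacity," *Systems Control Lett.*, vol. 96, 2016.

[9] K. Luh and S. O'Rourke, "Eigenvectors and controllability of non-Hermitian random matrices and directed graphs," *Electron. J. Probab.*, vol. 26, 2021; numbering as in arXiv:2004.10543.

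[10] G. Ballarin, L. Grigoryeva, and J.-P. Ortega, "Memory of recurrent networks: Do we compute it right?" *J. Mach. Learn. Res.*, vol. 25, 2024.

[11] A. B. J. Kuijlaars, "Convergence analysis of Krylov subspace iterations with methods from potential theory," *SIAM Rev.*, vol. 48, 2006.

[12] Y. Wu and S. Verdú, "Rényi information dimension: Fundamental limits of almost lossless analog compression," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[13] L. Barnett, A. B. Barrett, and A. K. Seth, "Granger causality and transfer entropy are equivalent for Gaussian variables," *Phys. Rev. Lett.*, vol. 103, 2009.

[14] Z. D. Bai and Y. Q. Yin, "Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang," *Probab. Theory Relat. Fields*, vol. 73, 1986.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] F. Götze and J. Jalowy, "Rate of convergence to the circular law via smoothing inequalities for log-potentials," *Random Matrices Theory Appl.*, vol. 10, 2021; numbering as in arXiv:1807.00489.

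[17] T. Tao and V. Vu, "Random matrices: The circular law," *Commun. Contemp. Math.*, vol. 10, 2008.

[18] M. Rudelson and R. Vershynin, "No-gaps delocalization for general random matrices," *Geom. Funct. Anal.*, vol. 26, 2016; numbering as in arXiv:1506.04012.

[19] J. Banks, A. Kulkarni, S. Mukherjee, and N. Srivastava, "Gaussian regularization of the pseudospectrum and Davies' conjecture," *Comm. Pure Appl. Math.*, vol. 74, 2021.

[20] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, "A theory of pseudoskeleton approximations," *Linear Algebra Appl.*, vol. 261, 1997.

[21] B. Ya. Levin, *Distribution of Zeros of Entire Functions*. American Mathematical Society, 1964.

[22] A. M. Frieze, "An algorithm for finding Hamilton cycles in random directed graphs," *J. Algorithms*, vol. 9, 1988.
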